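# DESIGN-SAMPLE REQUIREMENTS FOR PATTERN CLASSIFICATION IN CONTEXT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of labeled design samples needed to approach the compound Bayes risk is found for two classes whose densities are unknown, separated, and bounded above and below. The states of nature follow a known Markov chain of order $\ell$, not necessarily homogeneous or positive. The guarantee must hold for every such chain and every length of test sequence.

For sequential rules the requirement does not grow with $\ell$. For non-sequential rules it is governed by one index, formed from $\ell$ and the local metric entropy of the family of densities. At a fixed small tolerance, a pattern space of $k$ points requires on the order of $k\min(\ell,k)$ design samples. A number independent of $\ell$ suffices at every tolerance if and only if the metric entropy is $o(\varepsilon^{-2})$. For densities of smoothness $s$ in $d$ dimensions this means $s>d/2$; otherwise the requirement is of order $\ell^{1+d/2s}$. For quadratic loss and unrestricted $\ell$, the minimax rate for these smooth densities is obtained to within a logarithm.

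## Section I

## INTRODUCTION

### 1.1 DESIGN SAMPLES AND CONTEXT

Abend [1] treats unknown densities and dependent states of nature separately. His Section 2.4 asks when a finite labeled sample, followed by unsupervised updating, can serve for an arbitrarily long test sequence. The standard of comparison there is the simple Bayes envelope, which ignores context. His Section IV takes the densities as known and derives the sequential and non-sequential Bayes rules that use context.

A reading machine faces both difficulties at once. We therefore ask his question with the compound Bayes risk as the standard, and with a prescribed tolerance: *how many design samples are needed to make full use of a known language?*

### 1.2 THE COMPOUND PROBLEM WITH UNKNOWN DENSITIES

Let $\mu$ be a probability measure on the pattern space, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. Let $\mathcal F$ be any family of densities with values in $[1/B,B]$ that contains two members at distance at least $2\gamma>0$. The unknown pair $p=(p_0,p_1)$ lies in

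$$\mathcal P=\{p\in\mathcal F^2:\ \|p_0-p_1\|\ge\gamma\}.$$

The design sample $D$ consists of $m$ independent patterns from each class. Independently, the states $\theta=(\theta_1,\dots,\theta_N)\in\{0,1\}^N$ are drawn from a known distribution $G$. Given $\theta$, the test patterns $x_k$ are independent with densities $p_{\theta_k}$. A non-sequential rule $t$ may use $G$, $D$ and all of $x=(x_1,\dots,x_N)$ in each decision.

The loss is either the indicator of an error or the quadratic loss $(a-\theta_k)^2$, $a\in[0,1]$. It is averaged over the $N$ decisions. Write $\bar R(G,t;p)$ for the risk of $t$, and $R(G;p)$ for the compound Bayes risk when $p$ is known.

We say that $G$ has *order* $\ell$ if it is a product of nonnegative factors, each depending on at most $\ell+1$ consecutive states. Equivalently, $G$ is a Markov chain of order $\ell$ whose transition probabilities may vanish and may depend on position. Order $\infty$ imposes no restriction. The minimax regret is

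$$\rho(m,\ell)=\sup_N\ \sup_{G\text{ of order }\ell}\ \inf_t\ \sup_{p\in\mathcal P}\ \big[\bar R(G,t;p)-R(G;p)\big].$$

Let $m(\eta,\ell)$ be the least $m\ge1$ with $\rho(m,\ell)\le\eta$.

Logarithms are natural. The letters $c,C$ denote positive constants depending only on $B$ and $\gamma$, unless stated otherwise. For densities with values in $[1/B,B]$, the Kullback–Leibler divergence satisfies

$$\|f-g\|^2/(2B)\le \mathrm{KL}(f,g)\le B\|f-g\|^2. \tag{1}$$

### 1.3 EARLIER WORK

For simple rules, Van Ryzin [16] bounded the excess risk by the error of the density estimates. De Castro, Gassiat and Le Corff [3] bounded the errors of plug-in filters and smoothers in nonparametric hidden Markov models. Their constants depend on a positive lower bound for the transition probabilities.

Universal denoising [18] treats the opposite situation, with known densities and unknown language. Uncertainty about the densities is considered by Gemelos, Sigurjónsson and Weissman [7] and by Frey, Manton and Zhu [6]. Feder and Lapidoth [5] showed that training followed by plug-in decoding can lose in error exponent against universal decoding. We know of no earlier determination of the design-sample requirement as a function of the order of the chain.

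Several of our tools are borrowed. Section 2.1 is the estimation theory of Le Cam [9] and Birgé [2], and our use of cumulative divergence follows Yang and Barron [19]. Section 2.2 adapts the argument of Moon and Weissman [11]. The sparse random corruption in Section 3.2 is related to a device of Ordentlich [12], and its scale is that of channel dispersion [13]. Section IV combines random binning [14], in the sliding form familiar from convolutional codes [17], with an area theorem [10].

### 1.4 SCOPE OF THIS WORK

Let $h(\varepsilon)\in[0,\infty]$ be the supremum of $\log|\mathcal E|$ over finite sets $\mathcal E\subset\mathcal F$ whose pairwise distances lie in $[\varepsilon,4\varepsilon]$. Define

$$\Lambda(m,\ell)=\sup\Big\{\min\big(\ell\varepsilon^2,\ \varepsilon\sqrt{h(\varepsilon)}\big):\ \varepsilon>0,\ h(\varepsilon)\ge m\varepsilon^2\Big\}, \tag{2}$$

with $\sup\emptyset=0$. The supremum runs over the scales that $m$ samples do not resolve. Put $\Psi(u)=u/\log(e/u)$ for $0<u\le1$, $\Psi(0)=0$, and $\Psi(u)=1$ for $u\ge1$.

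> **Theorem 1.** Under the assumptions of Section 1.2, for either loss, every $m\ge1$, and $1\le\ell\le\infty$,
> $$c\,\Psi\big(\Lambda(Cm,\ell)\big)-Cm^{-1/2}\ \le\ \rho(m,\ell)\ \le\ C\big[\Lambda(m/C,\ell)+m^{-1/2}\big]^{1/6}.$$
> For quadratic loss and $\ell=\infty$, the exponent $1/6$ may be replaced by $1$.

> **Theorem 2.** Under the same assumptions, the following hold for either loss.
>
> (a) Let $\mathcal N(\varepsilon)$ be the $L^2$ covering number of $\mathcal F$. Then $\rho(m,\infty)\to0$ as $m\to\infty$ if and only if $\varepsilon^2\log\mathcal N(\varepsilon)\to0$ as $\varepsilon\to0$.
>
> (b) Let $\mu$ be uniform on $k\ge2$ points, and let $\mathcal F$ consist of all densities with values in $[1/B,B]$, where $B\ge2$ and $\gamma\le1/4$. For each sufficiently small $\eta$,
> $$m(\eta,\ell)\asymp k\min(\ell,k).$$
>
> (c) Let $\mu$ be uniform on $[0,1]^d$, and let $\mathcal F$ consist of the densities with values in $[1/B,B]$ and Hölder norm $\|f-1\|_{C^s}\le1$. For each sufficiently small $\eta$, $m(\eta,\ell)$ is bounded in $\ell$ if $s>d/2$, and
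> $$m(\eta,\ell)\asymp\ell^{\,1+d/(2s)}\quad\text{if }s\le d/2 .$$
> If $s>d/2$ and the loss is quadratic, then for large $m$
> $$c\,m^{-\beta}/\log m\le\rho(m,\infty)\le Cm^{-\beta},\qquad \beta=\frac{2s-d}{4s+2d}.$$
>
> The constants in $\asymp$ may depend on $\eta$, and those in (c) on $s$ and $d$. None depends on $k$ or $\ell$.

Section II estimates the densities and shows that sequential rules escape the dependence on $\ell$. Section III proves the upper bounds of Theorem 1, and Section IV proves the lower bound. Section V deduces Theorem 2, and Section VI collects the conclusions.

## Section II

## RULES BASED ON ESTIMATED DENSITIES

### 2.1 ESTIMATION OF THE DENSITIES

A subset of $\mathcal F$ of diameter at most $4\varepsilon$ can be split into at most $e^{h(\varepsilon)}$ parts of diameter at most $2\varepsilon$. To see this, take a maximal $\varepsilon$-separated subset. We call this *splitting at scale* $\varepsilon$.

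> **Lemma 1.** There is a constant $c_0$ with the following property. If $\Lambda=\Lambda(c_0m,\ell)$ is finite, then for each $n\ge m$ there is an estimate $\hat f_n\in\mathcal F$, based on $n$ draws from $f\in\mathcal F$, such that
> $$\big(E\|\hat f_n-f\|^4\big)^{1/2}\le v_n:=C\Big(\frac\Lambda\ell+\frac\Lambda{\sqrt n}+\frac1n\Big).$$

*Proof.* Put $\varepsilon^2=2\Lambda\big(1/\ell+(c_0n)^{-1/2}\big)+1/n$. By (2), $h(\varepsilon')<c_0n\varepsilon'^2$ for every $\varepsilon'\ge\varepsilon$. Take a maximal $4\varepsilon$-separated net in $\mathcal F$; it is finite, by splitting. Let $\hat f_n$ maximize the likelihood over the net, and let $f_*$ be a net point within $4\varepsilon$ of $f$.

For a net point $g$ at distance $z$ from $f_*$,

$$\int f\sqrt{g/f_*}=\int\sqrt{gf_*}+\int(f-f_*)\big(\sqrt{g/f_*}-1\big)\le1-cz^2+C\varepsilon z .$$

Hence $\Pr\{\hat f_n=g\}\le e^{-cnz^2/2}$ once $z\ge C\varepsilon$. By repeated splitting, at most $\exp(c_0n4^j\varepsilon^2)$ net points lie within $2^j\varepsilon$ of $f_*$.

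Take $c_0=c/16$. Since $n\varepsilon^2\ge1$, the event $2^{j-1}\varepsilon<\|\hat f_n-f_*\|\le2^j\varepsilon$ has probability at most $\exp(-c_04^j)$ for $j\ge C$. Summing over $j$ gives $E\|\hat f_n-f\|^4\le C\varepsilon^4$. ∎

Let $\hat p_0,\hat p_1$ be these estimates computed from $D$, and put $\delta=\max_i\|\hat p_i-p_i\|$. Then $E\delta^2\le2v_m$.

The next lemma converts a forecast of a pattern into a decision about its class.

> **Lemma 2.** Let $q=(1-\pi)p_0+\pi p_1$, and let $\hat q$ be any density. Let $\hat\pi\in[0,1]$ minimize $\|\hat q-(1-\hat\pi)\hat p_0-\hat\pi\hat p_1\|_1$. Under $(\pi,p)$, the simple rule that is Bayes against $(\hat\pi,\hat p)$ has excess risk at most $C(\|\hat q-q\|_1+\delta)$. For quadratic loss the excess is at most $C(\|\hat q-q\|_1+\delta)^2$.

*Proof.* The triangle inequality gives

$$|\hat\pi-\pi|\,\|p_1-p_0\|_1\le2\|\hat q-q\|_1+2\delta,$$

and $\|p_1-p_0\|_1\ge\gamma^2/B$. For a loss in $[0,1]$, the excess risk is at most the $L^1$ distance between the true and assumed joint laws of state and pattern. That distance is at most $2|\hat\pi-\pi|+\delta$.

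For quadratic loss, the excess is the mean squared difference of the two a posteriori probabilities. Their denominators are at least $1/B$. They therefore differ pointwise by at most $C(|\hat\pi-\pi|+|\hat p_0-p_0|+|\hat p_1-p_1|)$. ∎

### 2.2 SEQUENTIAL RULES

Substitute $\hat p$ for $p$ in the sequential Bayes rule of [1], using Lemma 1 with $\ell=1$. Let $G$ be arbitrary. By (1) and data processing, the divergence between the true and assumed laws of $x$ is at most $NB\delta^2$.

By the chain rule, the true and assumed densities of $x_k$ given $x_1,\dots,x_{k-1}$ have divergence at most $B\delta^2$ on average. The assumed density is already a mixture of $\hat p_0$ and $\hat p_1$, so the rule has the form treated in Lemma 2. By Pinsker's inequality, its risk exceeds the *sequential* Bayes risk by at most

$$C\big[\Lambda(c_0m,1)+1/m\big]^{1/2}. \tag{3}$$

This bound involves neither $G$ nor $N$.

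## Section III

## A NON-SEQUENTIAL PROCEDURE WITH UNSUPERVISED UPDATING

### 3.1 THE PROCEDURE

Put $\bar\Lambda=\Lambda(c_0m,\ell)+m^{-1/2}$. We may assume $\bar\Lambda\le1$, since otherwise the upper bounds are trivial. Lemma 1 gives

$$W_n:=\sum_{j=0}^{n-1}v_{m+j}\le C\bar\Lambda\Big[\frac n\ell+\min\Big(\sqrt n,\frac n{\sqrt m}\Big)\Big]. \tag{4}$$

Let $n_0=\lceil\ell^2/\bar\Lambda\rceil$. If $N<2n_0$, the test sequence forms one block; this is always so when $\ell=\infty$. Otherwise, cut it into blocks with lengths in $[n_0,2n_0)$.

Consider a block $I$ of length $n$. For a hypothesized labeling $\theta_I$, let $\hat p^{\,\theta}_k$ be the estimate of Lemma 1 for class $\theta_k$. It is computed from the design samples of that class together with the earlier patterns of the block that carry the same label. Define the probability density

$$Q(x_I\mid D)=\sum_{\theta_I}G(\theta_I)\prod_{k\in I}\hat p_k^{\,\theta}(x_k). \tag{5}$$

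Fix an integer $b$ with $1\le b\le n$. The decision at $k\in I$ is made in three steps.

1. Draw $j$ uniformly from $\{0,\dots,b-1\}$, and then a uniformly random set $M\subset I\setminus\{k\}$ of size $j$.
2. Let $\hat q$ be the conditional density of $x_k$ under $Q$, given the patterns of the block outside $M\cup\{k\}$.
3. Apply the rule of Lemma 2 to $x_k$.

The patterns in $M$ are deliberately ignored. Ignoring them costs little, and it allows the chain rule to divide the total divergence by $b$.

### 3.2 THE RISK OF THE PROCEDURE

Fix $p$. Let $Z$ consist of the states outside $I$ that lie within distance $\ell$ of it. Given $Z$, the block is independent of the other patterns. The Bayes rule based on $(x_I,Z)$ is therefore at least as good on $I$ as the Bayes rule based on $x$, and we compare our procedure with it.

Let

$$V=\sum_{k\in I}\log\big[p_{\theta_k}(x_k)/\hat p_k^{\,\theta}(x_k)\big], \tag{6}$$

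evaluated at the true labels. By (1), $EV\le2BW_n$. By data processing,

$$E\,\mathrm{KL}\big(P(x_I\mid Z),Q(x_I\mid D)\big)\le H(Z)+EV\le K, \tag{7}$$

where $H$ is Shannon entropy. Here $K=2BW_n$ if there is one block, and $K=2BW_n+2\ell$ otherwise. In both cases, (4) and the choice of $n_0$ give

$$K/\sqrt n\le C\bar\Lambda^{1/2}. \tag{8}$$

*Accuracy of the forecast.* Let $q$ be the true density of $x_k$ given $Z$ and the patterns used in step 2. Expand (7) by the chain rule along a uniformly random ordering of $I$, and keep only the last $b$ terms. These terms correspond to $j=0,\dots,b-1$ in step 1. Hence

$$\frac1n\sum_{k\in I}E\,\mathrm{KL}(q,\hat q)\le\frac Kb .$$

By Lemma 2 and Pinsker's inequality, the procedure comes within $C(\sqrt{K/b}+E\delta)$, on average, of the Bayes rule based on $(x_{I\setminus M},Z)$.

*Cost of ignoring $M$.* Fix $k$ and $j\ge1$. A rule that lacks $x_M$ can replace it by independent draws from $\mu$ and then apply the Bayes rule for $(x_I,Z)$. After averaging over $M$, the law of the states and the altered patterns has likelihood ratio

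$$Y=E_M\prod_{i\in M}\frac1{p_{\theta_i}(x_i)}$$

with respect to the true law. If $M'$ is an independent copy of $M$, then

$$EY^2\le E\,B^{|M\cap M'|}=E_M\sum_{A\subset M}(B-1)^{|A|}\Pr\{A\subset M'\}\le\Big(1+\frac{(B-1)j}{n-1}\Big)^j .$$

The divergence between the two laws is at most $\log EY^2\le Bj^2/(n-1)$. Ignoring $M$ therefore raises the Bayes risk by at most $Cj/\sqrt n$ on average.

The total regret on the block is thus at most

$$C\big[(b-1)/\sqrt n+\sqrt{K/b}+E\delta\big].$$

If $K\le\sqrt n$, take $b=\lceil(Kn)^{1/3}\rceil$. The bound becomes $C[(K/\sqrt n)^{1/3}+E\delta]$, which also holds trivially if $K>\sqrt n$. Since $E\delta\le C\bar\Lambda^{1/2}$, (8) gives $\rho(m,\ell)\le C\bar\Lambda^{1/6}$.

### 3.3 QUADRATIC LOSS

Let $\ell=\infty$, so that there is one block. Fix $N$ and $G$. The non-randomized rules form a weakly compact convex set in $L^2$, and each risk is convex and weakly lower semicontinuous on it. By the minimax theorem, it suffices to bound the Bayes regret when $p$ has an arbitrary finitely supported prior.

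Write $x_{-k}$ for the test patterns other than $x_k$. Let $q_k$ be the density of $x_k$ given $(x_{-k},p)$. Then $\hat q_k=E[q_k\mid x_{-k},D]$ is its density given $(x_{-k},D)$. Put

$$F=\log\frac{P(x\mid p)}{P(x\mid D)},\qquad s_k=1-\frac1{p_{\theta_k}(x_k)} .$$

Each $s_k$ has mean zero and second moment at most $B$, given $(p,\theta,D,x_{-k})$. The variable $F$ differs from $\log(q_k/\hat q_k)(x_k)$ by a term that does not involve $x_k$. Hence

$$E[s_kF]=E\int(q_k-1)\log\frac{q_k}{\hat q_k}\,d\mu\ \ge\ E\,\mathrm{KL}(q_k,\hat q_k),$$

where the last step uses $E\log q_k\le E\log\hat q_k$. The $s_k$ are orthogonal, so

$$\sum_kE\,\mathrm{KL}(q_k,\hat q_k)\le\sqrt{BN\,EF^2}. \tag{9}$$

To bound $EF^2$, let $\Gamma(y)=\log^2y$ for $y\le1$ and $\Gamma(y)=2(y-1-\log y)$ for $y\ge1$. This function is convex and dominates $\log^2y$. With $Q$ and $V$ as in (5) and (6),

$$E[e^{-V}\mid x,p,D]=\frac{Q(x\mid D)}{P(x\mid p)},\qquad E[e^{-V}\mid x,D]=\frac{Q(x\mid D)}{P(x\mid D)} .$$

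Since $F$ is the difference of the logarithms of these ratios and $Ee^{-V}=1$, Jensen's inequality gives

$$EF^2\le4E\,\Gamma(e^{-V})\le4(EV^2+2EV).$$

Given $p$, $\theta$, $D$ and the earlier patterns, the $k$th term of $V$ has mean and second moment at most $C\|\hat p_k^{\,\theta}-p_{\theta_k}\|^2$. Write $V$ as the sum of these conditional means plus a martingale. Lemma 1 then gives $EF^2\le C(W_N^2+W_N)$. By (4) and (9),

$$\frac1N\sum_kE\,\mathrm{KL}(q_k,\hat q_k)\le C\Big[\frac{W_N}{\sqrt N}+\sqrt{\frac{W_N}N}\Big]\le C\Big[\bar\Lambda+\big(\bar\Lambda m^{-1/2}\big)^{1/2}\Big]\le C\bar\Lambda .$$

The quadratic part of Lemma 2 now yields $\rho(m,\infty)\le C\bar\Lambda$.

## Section IV

## UNFAVORABLE MARKOV CHAINS

Uncertainty of size $\varepsilon$ in a density adds about $\varepsilon^2$ to the equivocation of each state. We construct chains of order $\ell$ that pass from readable to unreadable when the equivocation changes by about $1/\ell$.

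### 4.1 A RANDOM-WALK ESTIMATE

For $A\subset[N]=\{1,\dots,N\}$, let $|\partial A|$ be the number of $k<N$ such that exactly one of $k,k+1$ lies in $A$. For $J>0$ put

$$\Xi(\xi)=\sum_{A\subset[N]}\exp\Big(\sum_{k\in A}\xi_k-J|\partial A|\Big).$$

This is the partition function of a random-field Ising chain; compare [4].

> **Lemma 3.** Let the $\xi_k$ be independent and identically distributed, with $Ee^{|\xi_k|}\le4B^2$ and $E\xi_k\le-g$, where $0<g\le1$. Then
> $$E\log\Xi(\xi)\le2Ne^{-J/2}+\frac{Ng}{e^{cgJ}-1}+\frac Cg\,e^{-cg^2N}.$$

*Proof.* Adding a nonnegative constant to each $\xi_k$ increases $\Xi$, so we may center them to have mean $-g$. By the moment bound, $\lambda=cg\le1$ can be chosen so that $Ee^{\lambda\xi_k}\le e^{-\lambda g/2}$.

Let $X_0=0$, and let $X_k$ be $X_{k-1}+\xi_k$ clipped to $[0,J/2]$. Let $O_k=(X_{k-1}+\xi_k-J/2)_+$ be the overflow, and put $O=\sum O_k$. The sum of $\xi_k$ over an interval is at most $J/2$ plus the overflow in that interval. A set $A\ne[N]$ consists of at most $|\partial A|$ intervals. Therefore, with $S=\sum\xi_k$,

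$$\Xi\le e^S+e^O\big[2(1+e^{-J/2})^{N-1}-1\big],$$

and so

$$\log\Xi\le\log(1+e^S)+O+2Ne^{-J/2}.$$

The first term is at most $\lambda^{-1}e^{\lambda S}$, whose mean is at most $\lambda^{-1}e^{-\lambda gN/2}$.

For the second term, let $\phi(z)=e^{\lambda z}-1-\lambda z$. This function is convex with minimum at zero, so

$$\phi(X_{k-1}+\xi_k)\ge\phi(X_k)+\phi'(J/2)\,O_k .$$

Also $E\phi(X_{k-1}+\xi_k)\le E\phi(X_{k-1})+\lambda g$. Summing over $k$ gives $EO\le Ng/(e^{\lambda J/2}-1)$. ∎

### 4.2 CONSTRUCTION OF THE CHAINS

> **Lemma 4.** There is a constant $h_0$ with the following property. Let $\mathcal E\subset\mathcal F$ be finite, with pairwise distances in $[\varepsilon,4\varepsilon]$. Suppose that $h=\log|\mathcal E|\ge h_0$ and $128B(m+N)\varepsilon^2\le h$. Then, for either loss,
> $$\rho(m,\ell)\ge c\,\Psi(L\varepsilon^2),\qquad L=\min\big(\ell,\sqrt N,\varepsilon^{-2}\big).$$

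The proof occupies this section and the next. Put

$$u=L\varepsilon^2,\qquad T=A_0\log(e/u),\qquad g=T/L,$$

where $A_0\ge1$ is a constant to be chosen last. Note that $g\ge\max(\varepsilon^2,N^{-1/2})$.

*Hints.* Begin with independent states, with $\Pr\{\theta_k=1\}=\alpha$ for a small constant $\alpha$. For $0\le\tau\le1/4$, attach to each state, independently, a hint $y_k$ of one of three distinguishable types.

- With probability $1/2$, it is a number in $(0,1)$, with density $2y$ if $\theta_k=1$ and $2(1-y)$ if $\theta_k=0$.
- With probability $\tau$, it is a bit that equals $\theta_k$ with probability $3/4$.
- Otherwise it is blank.

If a state has probability $a$ of being $1$, its Bayes error after a hint of the first type is

$$\int_0^1\min\{2ay,\ 2(1-a)(1-y)\}\,dy=a(1-a). \tag{10}$$

*Densities.* Two members of $\mathcal F$ are at least $2\gamma$ apart. One of them, which we take as $p_0$, is at distance at least $\gamma$ from at least half of $\mathcal E$. Retain that part of $\mathcal E$.

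For $p_1=f$, let $e_f(\tau)=H(\theta_1\mid x_1,y_1)$. Because the densities lie in $[1/B,B]$, the probability of either state given $x_1$ is bounded below, and $z\log z$ is Lipschitz on their range. Hence, for fixed $\alpha$,

$$e_f(0)\ge c,\qquad e_f(\tau)\le e_f(0)-c\tau,\qquad |e_f(0)-e_{f'}(0)|\le C\|f-f'\|. \tag{11}$$

The values $e_f(0)$ thus occupy at most $1+C\varepsilon/g\le1+C\sqrt h$ intervals of length $g$. For large $h_0$, we can retain a set $\mathcal E'$ with $\log|\mathcal E'|\ge h/2$ on which $e_f(0)\in[e_*,e_*+g]$, where $e_*$ is the least of these values. Let $p_1=f$ be uniform on $\mathcal E'$, and fix one member $f_0\in\mathcal E'$.

By (1), $m+N$ draws from $f$ carry at most $16B(m+N)\varepsilon^2\le h/8$ nats about $f$. Fano's inequality shows that every estimate based on them, randomized or not, satisfies

$$E\|\hat f-f\|^2\ge\varepsilon^2/8. \tag{12}$$

*Checks.* Let $w=\lfloor L/2\rfloor$, and call $[k-w,k+w]\cap[N]$ the window of $k$. Let $r\in[0,\log2]$ be such that $rN/\log2$ is an integer. Let $\mathcal K$ be the set of $k\in[N]$ at which $\lfloor kr/\log2\rfloor$ increases. Then

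$$\big|\,|\mathcal K\cap A|\log2-r|A|\,\big|\le|\partial A|\qquad\text{for all }A\subset[N]. \tag{13}$$

For each $k\in\mathcal K$, draw an independent, uniformly random Boolean function of the states in the window of $k$. Its value at $\theta$ is the $k$th *check*.

*The language.* Let $U$ consist of the hints, the Boolean functions and the checks. Let $G_U$ be the conditional law of $\theta$ given $U$. It is a product of factors on windows, so it has order $\ell$. Given $U$, the variables $(f,D,\theta,x)$ follow the model of Section 1.2 with $G=G_U$ and a uniform prior on $f$. Consequently, $\rho(m,\ell)$ is at least the Bayes risk given $(x,D,U)$ minus the Bayes risk given $(x,D,U,f)$.

Let $b_k$ be the probability that $\theta_k=1$ given all of $(x,D,U)$ except $y_k$. Let $a_k$ be the same probability when $f$ is also given, so that $b_k$ is a conditional mean of $a_k$.

By (10), knowledge of $f$ reduces the error probability by $E(a_k-b_k)^2$ when $y_k$ is of the first type. It reduces the quadratic risk by the same amount when $y_k$ is blank. It never increases either risk. Thus, for either loss and every $\tau$,

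$$\rho(m,\ell)\ge\frac1{4N}\sum_kE(a_k-b_k)^2. \tag{14}$$

### 4.3 THE REGRET

Let $g_0$ be a small constant, independent of $A_0$.

**The case $g>g_0$.** Take $r=0$, so that there are no checks. Then

$$a_k=\frac{\alpha f(x_k)}{\alpha f(x_k)+(1-\alpha)p_0(x_k)} .$$

The probability $b_k$ is the same expression with $f$ replaced by $\hat f=E[f\mid x_{-k},y_{-k},D]$. Given $f$ and these data, $x_k$ has density at least $1/B$. By (12) and (14), $\rho(m,\ell)\ge c\varepsilon^2$. This suffices, because $\Psi(u)=A_0\varepsilon^2/g$.

**The case $g\le g_0$.** Choose an allowed $r$ in $[e_*-2g,\ e_*-g]$, which is possible because $g\ge1/N$. For small $g_0$ we have $r\ge c$, and $L\ge1/g_0$ is large. Hence $J:=rw-1\ge cL$. Define

$$\Delta(\tau)=H(\theta\mid x,D,U)-H(\theta\mid x,D,U,f).$$

We show that the slope of $\Delta$ is controlled by the regret, and that $\Delta$ falls by a constant times $N\varepsilon^2$ over an interval of length $Cg$.

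*Step 1: the slope.* Give each position its own parameter $\tau_k$. Both entropies are affine in each $\tau_k$. Let $\chi(a)$ be the binary entropy of $1/4+a/2$, so that $|\chi''|\le4/3$. Replacing a blank at $k$ by a noisy bit lowers $\Delta$ by $E[\chi(b_k)-\chi(a_k)]$. By Taylor's formula and (14),

$$-\Delta'(\tau)\le\sum_kE(a_k-b_k)^2\le4N\rho(m,\ell). \tag{15}$$

*Step 2: the cost of not knowing $f$.* At $\tau=0$, and without the checks,

$$H(\theta\mid x,y,D)-N\,Ee_f(0)=I(f;x\mid\theta,D)-I(f;x\mid y,D).$$

By the chain rule, (1) and (12), the first mutual information is at least $\alpha N\varepsilon^2/(16B)$.

To bound the second, compare with the law of $x$ given $y$ under $f_0$. By (1), it is at most $16BN\varepsilon^2E\zeta^2$, where $\zeta=\Pr\{\theta_1=1\mid y_1\}$. Now $E\zeta^2=\alpha E[\zeta\mid\theta_1=1]$, which is $o(\alpha)$ as $\alpha\to0$ by bounded convergence. We can therefore fix $\alpha$, depending only on $B$, so that

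$$H(\theta\mid x,y,D)\ge N\,Ee_f(0)+c_1N\varepsilon^2 \tag{16}$$

for a constant $c_1>0$.

*Step 3: the effect of the checks.* Let $f'$ be either $f$ or $f_0$. Put $\iota_k=-\log P_{f'}(\theta_k\mid x_k,y_k)$, where $P_{f'}$ is the model with $p_1=f'$. Then $\iota_k\ge0$ and $E[e^{\iota_k}\mid f]\le2B^2$. We claim that

$$H(\theta\mid x,U,f')\le E\log\Xi(\iota-r). \tag{17}$$

Bound the entropy by the cross-entropy of the a posteriori distribution computed from $f'$. Then apply Jensen's inequality to the Boolean functions. This gives the upper bound

$$E\log\sum_{\theta'}\frac{P_{f'}(\theta'\mid x,y)}{P_{f'}(\theta\mid x,y)}\,2^{-|\mathcal K\cap A(\theta')|},$$

where $A(\theta')$ is the set of positions in whose windows $\theta'$ and $\theta$ differ.

For such a set $A$, let $A^-$ consist of the positions whose windows lie inside $A$. Every disagreement lies in $A^-$. Each component interval of $A$ loses $w$ points at each end other than $1$ or $N$, and remains nonempty. Thus $A^-$ determines $A$, and

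$$|\partial A^-|=|\partial A|,\qquad |A|=|A^-|+w|\partial A|.$$

The ratios for all $\theta'$ that agree with $\theta$ outside $A^-$ sum to $\exp\sum_{A^-}\iota_k$. By (13), the terms with $A(\theta')=A$ therefore contribute at most

$$\exp\Big(\sum_{k\in A^-}(\iota_k-r)-J|\partial A^-|\Big).$$

Summing over $A$ proves (17).

*Step 4: the two ends of the interval.* Let $\omega$ be the bound in Lemma 3.

At $\tau=0$, take $f'=f$. Given $f$, the variables $r-\iota_k$ are independent, with mean at most $-g$. Passing to complementary sets shows that

$$\log\Xi(\iota-r)=\sum_k(\iota_k-r)+\log\Xi(r-\iota).$$

By (17) and Lemma 3,

$$H(\theta\mid x,D,U,f)\le N\,Ee_f(0)-rN+\omega .$$

The checks carry at most $rN$ nats, so $H(\theta\mid x,D,U)\ge H(\theta\mid x,y,D)-rN$. Together with (16), this gives

$$\Delta(0)\ge c_1N\varepsilon^2-\omega. \tag{18}$$

At $\tau=\tau_1$, take $f'=f_0$. By (1) and (11),

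$$E[\iota_k\mid f]\le e_f(\tau_1)+16B\varepsilon^2\le e_*+g-c\tau_1+16Bg .$$

Choose $\tau_1=Cg$ so that this is at most $r-g$. For small $g_0$ we have $\tau_1\le1/4$. By (17) and Lemma 3,

$$\Delta(\tau_1)\le H(\theta\mid x,U)\le\omega. \tag{19}$$

Finally, $J\ge cL$, $L\ge T$ and $N\ge L^2$ give

$$\frac\omega{N\varepsilon^2}\le\frac1u\Big[2Le^{-cL}+\frac T{e^{cT}-1}+Ce^{-cT^2}\Big]\le\frac{Ce^{-cT}}u .$$

The constants here do not depend on $A_0$. Choose $A_0$ so large that the right side is at most $c_1/4$ for all $u\le1$. Then (15), (18) and (19) give

$$4N\rho(m,\ell)\,\tau_1\ge c_1N\varepsilon^2/2 .$$

Hence $\rho(m,\ell)\ge c\varepsilon^2/g\ge c\,\Psi(u)$, which proves Lemma 4. ∎

### 4.4 COMPLETION OF THE PROOF OF THEOREM 1

Put $C_1=256B$ and $\Lambda_1=\min\{1,\Lambda(C_1m,\ell)\}$, and suppose that $\Lambda_1>0$. By (2), there are $\varepsilon$ and a finite set $\mathcal E$, with distances in $[\varepsilon,4\varepsilon]$ and $h=\log|\mathcal E|$, such that

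$$h\ge C_1m\varepsilon^2,\qquad\min\big(\ell\varepsilon^2,\varepsilon\sqrt h\big)\ge\Lambda_1/2 .$$

If $h<h_0$, then $\Lambda_1\le2h_0m^{-1/2}$, and the lower bound is vacuous.

Otherwise take $N=\lfloor h/(C_1\varepsilon^2)\rfloor\ge m$. Lemma 4 applies, with $L\varepsilon^2\ge c\Lambda_1$. Since $\Psi$ is nondecreasing and changes by at most a constant factor when its argument does, Theorem 1 follows. ∎

## Section V

## PARTICULAR FAMILIES OF DENSITIES

### 5.1 FAMILIES THAT NEED ONLY A FIXED DESIGN SAMPLE

By Theorem 1, $\rho(m,\infty)\to0$ if and only if $\Lambda(m,\infty)\to0$.

Definition (2) gives $h(\varepsilon)\le m\varepsilon^2+\Lambda(m,\infty)^2/\varepsilon^2$ for every $\varepsilon$. Also $h(\varepsilon)=0$ for $\varepsilon>B$. Repeated splitting therefore gives

$$\varepsilon^2\log\mathcal N(2\varepsilon)\le\varepsilon^2\sum_{j\ge0}h(2^j\varepsilon)\le\tfrac43\big[mB^2\varepsilon^2+\Lambda(m,\infty)^2\big].$$

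Letting $\varepsilon\to0$ and then $m\to\infty$ shows that the entropy condition is necessary.

Conversely, $h(\varepsilon)\le\log\mathcal N(\varepsilon/3)$. Under the entropy condition, the scales admitted in (2) tend uniformly to zero as $m\to\infty$, and $\varepsilon\sqrt{h(\varepsilon)}$ tends to zero with them. This proves Theorem 2(a).

By comparison, the sequential bound (3) tends to zero whenever $\mathcal F$ is totally bounded.

### 5.2 FINITE PATTERN SPACES

Comparison of volumes gives $h(\varepsilon)\le k\log9$.

In the other direction, perturb the uniform density by opposite amounts on each of $\lfloor k/2\rfloor$ pairs of points, with an arbitrary sign for each pair. The Varshamov–Gilbert bound [15] supplies $e^{ck}$ sign vectors that differ pairwise in at least one eighth of their entries. The distances between the resulting densities are within a factor $\sqrt8$ of one another. Thus $h(\varepsilon)\ge ck$ for $\varepsilon\le c$, and

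$$\Lambda(m,\ell)\asymp\min\big(\ell k/m,\ k/\sqrt m\big)\qquad\text{for }m\ge k .$$

The upper bound of Theorem 1 falls below $\eta$ when $m$ is a large multiple of $k\min(\ell,k)$. At $m=k\min(\ell,k)$, the lower bound exceeds a positive constant once $k$ is large. Since $\rho$ is nonincreasing in $m$, this proves Theorem 2(b) for large $k$. For bounded $k$, the lower bound follows from $m\ge1$.

By (3), a sequential rule needs only $O(k)$ design samples at a fixed tolerance.

### 5.3 SMOOTH DENSITIES

The Kolmogorov–Tikhomirov bound [8] gives $h(\varepsilon)\le C\varepsilon^{-d/s}$. For small $\varepsilon$, the reverse inequality follows as in Section 5.2, using disjoint mean-zero bumps with height of order $\varepsilon$ and width of order $\varepsilon^{1/s}$.

The scales admitted in (2) are therefore at most $Cm^{-s/(2s+d)}$, and they include all scales below $cm^{-s/(2s+d)}$. Since $\varepsilon\sqrt{h(\varepsilon)}\asymp\varepsilon^{1-d/(2s)}$ for small $\varepsilon$,

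$$\min\{1,\Lambda(m,\ell)\}\asymp
\begin{cases}
\min\big(\ell m^{-2s/(2s+d)},\ m^{-\beta}\big), & s>d/2,\\[2pt]
\min\big(\ell m^{-2s/(2s+d)},\ 1\big), & s\le d/2 .
\end{cases}$$

The statements about $m(\eta,\ell)$ follow from Theorem 1 as in Section 5.2. The statement for quadratic loss follows because $\beta<1/2$, so that the terms $m^{-1/2}$ are negligible. This proves Theorem 2(c). ∎

## Section VI

## CONCLUSIONS

The following hold for two separated classes with densities bounded above and below, in the worst case over the known language and the length of the test sequence.

- A sequential rule can use context of any length with a design sample whose size does not depend on that length (Section 2.2).
- For non-sequential rules, the index (2) decides whether the regret is small. The procedure of Section 3.1 makes it small whenever the index is small and $m$ is large.
- With $k$ possible patterns and a fixed small tolerance, the requirement grows in proportion to the order of the chain until it reaches order $k^2$ (Section 5.2).
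- At every tolerance, one size of design sample serves all languages exactly when the metric entropy is $o(\varepsilon^{-2})$ (Section 5.1).

Several questions remain open.

- For error probability, and for either loss at finite $\ell$, the two sides of Theorem 1 are different powers of the index. The exact dependence on the tolerance is not determined.
- The unfavorable chains of Section IV depend on position. Whether stationary chains of the same order are equally demanding is not settled here.
- The mixture (5) sums over all labelings of a block. A computationally efficient procedure with the same design-sample requirement remains to be found.
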